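# A global stochastic maximum principle for fully coupled forward-backward systems with diffusion nonlinear in $z$ and unbounded $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ji and Xue [5, 6] obtained a global maximum principle for fully coupled forward-backward stochastic control systems in two cases: the martingale integrand $q$ of the first-order adjoint equation is bounded, or the diffusion $\sigma$ is affine in $z$. In general their second-order adjoint equation is cubic in $q$. We show that it can fail to have a square integrable solution, even at the unique optimal control of a weakly coupled system. For deterministic coefficients and a scalar backward state, we cancel the cubic term by combining the spike variation with a feedback shift of the Brownian motion. This leads to a new linear second-order adjoint equation and to a global maximum principle that needs no third moment of $q$. If the state equation is well posed with the standard $L^2$-estimate, and $\sigma_z$ and the product $|\sigma||\sigma_{zz}|$ are small, the principle holds at every optimal control without any hypothesis on the adjoint processes.

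## 1 Introduction

The global maximum principle for controlled diffusions is due to Peng [12]. He later treated recursive costs with a convex control domain [13] and posed the nonconvex case as an open problem [14]. Yong [17] and Wu [16] gave necessary conditions containing unknown parameters. Hu [3] solved the problem for decoupled systems, and his result has been extended to quadratic generators [4, 8]. In [3, 4, 8] the forward equation does not contain $(Y,Z)$.

Hu, Ji and Xue [5] considered the minimization of $J(u)=Y(0)$ subject to the fully coupled forward-backward stochastic differential equation (FBSDE)

$$
\begin{cases}
dX=b(t,X,Y,Z,u)\,dt+\sigma(t,X,Y,Z,u)\,dB,\\
dY=-g(t,X,Y,Z,u)\,dt+\langle Z,dB\rangle,\\
X(0)=x_0,\qquad Y(T)=\phi(X(T)),
\end{cases}\tag{1.1}
$$

under a weak coupling condition. In [6] they replaced this condition by solvability assumptions and allowed $X$ to be multidimensional. Their first-order adjoint equation is a quadratic backward equation (BSDE) for a pair $(p,q)$. Theorem 3.12 of [6] requires $q$ to be bounded, and Theorem 4.9 of [6] requires $\sigma$ to be affine in $z$. The obstacle in the remaining case is a term of size $|\sigma_{zz}||q|^3$ in the second-order adjoint equation. Examples 4.3 and 4.4 below show that this term need not be integrable.

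In this paper we treat that case by changing the variation. The coefficients are deterministic, so a control may be read off from a shifted Brownian motion without changing the optimal value. A shift $\theta$ adds $-\langle Z-\sigma^\top p,\theta\rangle$ to the Hamiltonian. The vector $Z-\sigma^\top p$ vanishes along the optimal trajectory, and the cubic remainder is a function of this same vector. Hence a suitable feedback $\theta$ cancels the remainder exactly. The cost is a forward drift that is only quadratic in $q$.

Throughout, $Y$ is scalar, $X$ and $B$ have any dimension, and the coefficients have bounded first and second derivatives. The state equation is assumed solvable in $L^4$, with the standard $L^2$-estimate. We prove two results.

1. Theorem 3.12 is a global maximum principle with the second-order adjoint equation (3.9). It assumes that $p$ is bounded and nondegenerate, and that the local BMO norm of $q$ is small relative to $\sigma_z$ and $|\sigma||\sigma_{zz}|$. The last condition is automatic for bounded $q$, and then we recover the inequality of [6].
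2. Theorem 4.1 shows that all conditions on $(p,q)$ hold as soon as $\sigma_z$ and $|\sigma||\sigma_{zz}|$ are small. This allows $\sigma$ to be nonlinear in $z$ and $\int_0^T|q|^r dt$ to be almost surely infinite for every $r>2$.

To our knowledge, no earlier maximum principle for (1.1) with nonconvex control domain covers this situation. We do not treat random coefficients or vector-valued $Y$, and we do not know whether the smallness conditions can be removed.

The decoupling relation and the algebraic equation come from [3, 5]; see also the characteristic BSDE in [11]. Girsanov shifts as variations go back to Bismut [1], and Krylov's quasiderivatives [10] use them to estimate derivatives for degenerate diffusions. For a smooth value function the identity $\bar Z=\sigma^\top p$ is part of the dynamic programming relations in [7]. The BMO estimates follow Delbaen and Tang [2] and Tevzadze [15]. The new step is the exact cancellation described above.

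Section 2 fixes the notation and the problem. Section 3 proves the maximum principle. Section 4 treats weak dependence on $z$ and gives the examples. Two standard estimates are collected in the appendix.

## 2 Preliminaries and problem formulation

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F$. All processes are progressively measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and "a.e." refers to $dt\times d\mathbb P$. Vectors, matrices and tensors carry the Euclidean norm and scalar product. With $\|\cdot\|_\beta$ the norm of $L^\beta(\Omega)$, put

$$
\|f\|_{\infty,\beta}=\Big\|\sup_t|f(t)|\Big\|_\beta,\qquad 
\|f\|_{j,\beta}=\Big\|\Big(\int_0^T|f|^jdt\Big)^{1/j}\Big\|_\beta\quad(j=1,2).
$$

Let $\mathcal M^\beta$ be the space of triples $\Theta=(X,Y,Z)$, with $X,Y$ continuous, normed by $\|X\|_{\infty,\beta}+\|Y\|_{\infty,\beta}+\|Z\|_{2,\beta}$. For an interval $I\subset[0,T]$ put

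$$
\|f\|_I=\sup_{t\in I}\Big\|\mathbb E_t\int_{I\cap[t,T]}|f|\,ds\Big\|_\infty,\qquad 
\|f\|_*=\|f\|_{[0,T]},\qquad [f]=\lim_{h\downarrow0}\sup_{|I|\le h}\|f\|_I .
$$

The energy inequality [9] states that, for integers $j\ge1$ and $t\in I$,

$$
\mathbb E_t\Big(\int_{I\cap[t,T]}|f|\,ds\Big)^j\le j!\,\|f\|_I^j .
$$

Thus, if $\||q|^2\|_*<\infty$, then $\|q\|_{2,\beta}<\infty$ for all $\beta<\infty$. In this case also $[1+|q|]=0$, by the Cauchy–Schwarz inequality.

### 2.1 Problem formulation

In (1.1), $X\in\mathbb R^n$, $Y\in\mathbb R$, $Z\in\mathbb R^d$, and $\sigma\in\mathbb R^{n\times d}$ has columns $\sigma^j$. The control domain $U$ is a nonempty Borel subset of a Euclidean space. A $U$-valued process $u$ is admissible if $\sup_t\mathbb E|u(t)|^8<\infty$. We minimize $J(u)=Y(0)$ over admissible controls.

We say that $\Theta\in\mathcal M^2$ solves (1.1) *with defect* $r=(r_1,r_2,r_3,r_4)$ if it solves (1.1) with $b,\sigma,g,\phi$ replaced by $b+r_1$, $\sigma+r_2$, $g+r_3$, $\phi+r_4$, where

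$$
\|r\|:=\|r_1\|_{1,2}+\|r_2\|_{2,2}+\|r_3\|_{1,2}+\|r_4\|_2<\infty .
$$

## 3 Stochastic maximum principle

**Assumption 3.1.** The functions $\psi=b,\sigma,g,\phi$ are deterministic, Borel, and twice differentiable in $(x,y,z)$. They and these derivatives are continuous in $(x,y,z,u)$. The first and second derivatives are bounded by $L$, and $|\psi(t,0,0,0,u)|\le L(1+|u|)$.

**Assumption 3.2.** For every admissible control, (1.1) has a solution in $\mathcal M^4$. There is a constant $C_0$ such that any two solutions with defects $r,r'$ and the same admissible control satisfy

$$
\|\Theta-\Theta'\|_{\mathcal M^2}\le C_0\|r-r'\|.\tag{3.1}
$$

Let $\bar u$ be optimal, with state $\bar\Theta=(\bar X,\bar Y,\bar Z)$. We write $\psi(t)$, $\psi_z(t)$, and so on, for values at $(t,\bar\Theta(t),\bar u(t))$, and $D\psi$ for the derivative in $(x,y,z)$. Set

$$
H(t,x,y,z,u)=g+\langle p(t),b\rangle+\langle q(t),\sigma\rangle .
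$$

Let $N(t)$ be the inverse of the map $\zeta\mapsto\zeta-(\sigma_z(t)\zeta)^\top p(t)$ on $\mathbb R^d$. For $x\in\mathbb R^n$ define

$$
Kx=N\big[(\sigma_x(t)x+\sigma_y(t)\langle p,x\rangle)^\top p+q^\top x\big],\qquad 
\Gamma x=(x,\langle p,x\rangle,Kx).\tag{3.2}
$$

The first-order adjoint equation of [5, 6] is

$$
-dp=\Gamma^\top DH(t)\,dt-q\,dB,\qquad p(T)=\phi_x(\bar X(T)).\tag{3.3}
$$

**Assumption 3.3.** Equation (3.3) has a solution with $\||q|^2\|_*<\infty$, such that $|p|$ and the operator norm of $N$ are bounded by a constant $M$.

Fix a threshold $R\ge0$ and put

$$
\ell=\sup|\sigma_z|,\qquad \chi=1_{\{|q|>R\}},\qquad 
s(t)=\sup_z|\sigma_{zz}(t,\bar X,\bar Y,z,\bar u)|,\qquad 
\mu=\operatorname*{ess\,sup}\ \chi\,|\sigma(t)|\,s(t).
$$

**Assumption 3.4.** $\mu<\infty$ and $(\ell^2+\mu)\,[\,|q|^2]\le\kappa$, where $\kappa=\kappa(n,d,L,C_0,M)>0$ is chosen below.

The letter $c$ denotes constants depending only on $n,d,L,C_0,M$. The letter $C$ denotes constants that may depend on anything except the variation parameter $\epsilon\in(0,1]$. We write $k$ for processes of the form

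$$
k=C(1+|q|)+c(\ell^2+\mu)|q|^2 .\tag{3.4}
$$

Then $[k]\le c\kappa$. Only finitely many constants $c$ occur, and we choose $\kappa$ so that $[k]\le\kappa_0$ for all of them, with $\kappa_0$ as in the appendix. Assumptions 3.1–3.4 are in force for the rest of this section.

Put $A_0=Db(t)\Gamma$ and $A_j=D\sigma^j(t)\Gamma$ for $1\le j\le d$. Then $|A_0|\le c(1+|q|)$ and $|A_j|\le c+c\ell|q|$.

### 3.1 The algebraic equation

Solvability of the algebraic equation is assumed in [6]. Here it follows from (3.1).

**Lemma 3.5.** For a.e. $(t,\omega)$, all $(x,y,z,u)$ and all $\alpha\in\mathbb R^{n\times d}$,

$$
|\alpha^\top p(t)|\le C_0\,\big|\alpha-\sigma_z(t,x,y,z,u)(\alpha^\top p(t))\big| .\tag{3.5}
$$

Moreover, $z\mapsto z-\sigma(t,x,y,z,u)^\top p(t)$ is a $C^2$ diffeomorphism of $\mathbb R^d$, and its inverse Jacobian is bounded by $c$. If Assumptions 3.3 and 3.4 hold only on $[t_0,T]$, these statements hold on $[t_0,T]$.

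**Proof.** *Step 1.* Let $u$ be admissible and let $\Theta'$ be any $\mathbb R^{n+1+d}$-valued process. Consider the linear FBSDE with initial state $0$, coefficients $D\psi(t,\Theta',u)$ for $\psi=b,\sigma,g$, and terminal coefficient $\phi_x(\bar X(T))$. We claim that a solution $\Theta^1$ of this system with defect $r$ satisfies $\|\Theta^1\|_{\mathcal M^2}\le C_0\|r\|$.

Suppose first that
$$\Theta'=\bar\Theta+\Big(X'',\ Y''+\int_0^\cdot\langle Z'',dB\rangle,\ Z''\Big),$$
where $X'',Y'',Z''$ are bounded, $X'',Y''$ have uniformly Lipschitz paths, and $X''(0)=X''(T)=0$. Apply (3.1) to $\Theta'+\lambda\Theta^1$ and $\Theta'$, divide by $\lambda$, and let $\lambda\to0$. This gives the claim. Every process is a limit in measure of such triples, so the general case follows by dominated convergence.

*Step 2.* Fix $(x,y,z,u_0)$, $\alpha$, a time $\tau<T$ and $\Omega_0\in\mathcal F_\tau$. Put $E=(\tau,\tau+h]\times\Omega_0$. Take $(\Theta',u)=(x,y,z,u_0)$ on $E$ and $(\bar\Theta,\bar u)$ elsewhere.

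Let $X^1=0$ before $\tau$ and $X^1=1_{\Omega_0}\alpha(B-B(\tau))$ on $[\tau,\tau+h]$. After $\tau+h$ let
$$dX^1=A_0X^1dt+\sum_jA_jX^1dB_j .$$
Let $Y^1=\langle p,X^1\rangle$, and let $Z^1$ be its martingale integrand. Lemma 5.1 gives $\Theta^1\in\mathcal M^2$.

By (3.2) and (3.3), $r_4=0$ and the other defects vanish off $E$. On $E$ we have $Z^1=\alpha^\top p+q^\top X^1$ and

$$
|r_1|+|r_3|\le C(1+|q|)+C(1+|q|^2)|X^1|,\qquad 
\big|r_2-\alpha+\sigma_z(\alpha^\top p)\big|\le C(1+|q|)|X^1| .
$$

The integral $\int_\tau^{\tau+h}(1+|q|^2)dt$ tends to $0$ in every $L^\beta$, and $\|1_EX^1\|_{\infty,4}\le C\sqrt h$. Step 1 therefore yields

$$
\|1_E\,\alpha^\top p\|_{2,2}\le C_0\|1_E(\alpha-\sigma_z(\alpha^\top p))\|_{2,2}+o(\sqrt h).
$$

Divide by $\sqrt h$ and use Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions. Since $\Omega_0$ is arbitrary, (3.5) holds a.e. for the fixed parameters. Continuity extends it from a countable dense set to all parameters. Only the values of $(p,q)$ after $\tau$ were used.

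*Step 3.* Let $w=\zeta-(\sigma_z\zeta)^\top p$. If $\ell|p|\le\frac12$, then $|\zeta|\le2|w|$. Otherwise take $\alpha=\sigma_z\zeta+pw^\top/|p|^2$. Then $\alpha^\top p=\zeta$, and (3.5) gives $|\zeta|\le C_0|w|/|p|\le2C_0L|w|$. Hadamard's global inverse function theorem completes the proof. ∎

For $V=(x,\eta,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^d$ and $u\in U$, let $\Delta=\Delta(t,V,u)$ be the unique solution of

$$
\Delta-\big[\sigma(t,\bar X+x,\bar Y+\langle p,x\rangle+\eta,\bar Z+\Delta,u)-\sigma(t)\big]^\top p=w .\tag{3.6}
$$

For $V=0$ this is the algebraic equation of [5, 6]. For $\psi=b,\sigma,g,H$ define

$$
\hat\psi(t,V,u)=\psi\big(t,\bar X+x,\bar Y+\langle p,x\rangle+\eta,\bar Z+\Delta(t,V,u),u\big)-\psi(t).
$$

By the implicit function theorem, $\Delta,\hat b,\hat\sigma,\hat g$ are continuous in $(V,u)$ and $C^2$ in $V$, with first and second derivatives bounded by $c$. They vanish at $(V,u)=(0,\bar u(t))$. Moreover,

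$$
|\hat\sigma_w|\le c\ell,\qquad |\hat\sigma_{ww}(t,(0,0,w),\bar u)|\le c\,s(t).
$$

Derivatives of hatted functions written without arguments are taken at $(t,0,\bar u(t))$. Put

$$
a=(a_1,\dots,a_d)=\hat H_w=N^\top H_z(t),\qquad a_0=\hat H_\eta=H_y(t)+\langle a,\sigma_y(t)^\top p\rangle .
$$

Then $|a|\le c+c\ell|q|$ and $|a_0|\le c(1+|q|)$. Differentiating (3.6) gives $D\Delta\,(x,0,q^\top x)=Kx$. Hence

$$
\begin{gathered}
D\hat b\,(x,0,q^\top x)=A_0x,\qquad D\hat\sigma^j(x,0,q^\top x)=A_jx,\\
D\hat H\,(x,\eta,q^\top x+\nu)=\langle\Gamma^\top DH(t),x\rangle+a_0\eta+\langle a,\nu\rangle .
\end{gathered}\tag{3.7}
$$

### 3.2 The second-order adjoint equation

Define the symmetric matrix $S$ by

$$
\langle Sx,x\rangle=D^2\hat H[(x,0,q^\top x)]^2=D^2H(t)[\Gamma x]^2+\big\langle a,(D^2\sigma(t)[\Gamma x]^2)^\top p\big\rangle .
$$

Its cubic part on $\{|q|>R\}$ comes from the function

$$
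F(t,w)=\chi\,\big\langle q,\ \hat\sigma(t,(0,0,w),\bar u)-\hat\sigma_w w\big\rangle,\qquad G(t)=F_{ww}(t,0).\tag{3.8}
$$

For $d=1$, explicitly, $G=\chi N^2(\langle q,\sigma_{zz}\rangle+N\langle q,\sigma_z\rangle\langle p,\sigma_{zz}\rangle)$. We introduce the equation

$$
\begin{aligned}
-dP=\Big\{&A_0^\top P+PA_0+a_0P+\sum_{j=1}^d\big[A_j^\top PA_j+A_j^\top Q_j+Q_jA_j+a_j(Q_j+A_j^\top P+PA_j)\big]\\
&+S+\tfrac12(P\sigma(t)-q)Gq^\top+\tfrac12qG(P\sigma(t)-q)^\top\Big\}dt-\sum_{j=1}^dQ_j\,dB_j,\\
P(T)=\ &\phi_{xx}(\bar X(T)).
\end{aligned}\tag{3.9}
$$

Without the two terms containing $G$, this is the second-order adjoint equation of [5, 6]. (For $n>1$, the first term of $K_2$ in [6] is to be read as $\langle p,\sigma_y\rangle P$.)

**Lemma 3.6.** Equation (3.9) has a unique solution in symmetric matrices with $P$ bounded and $\||Q|^2\|_*<\infty$.

**Proof.** The free term is $\tilde S=S-qGq^\top$. On $\{|q|\le R\}$ it is bounded. On $\{|q|>R\}$, the subtraction removes the term $\langle q,\hat\sigma_{ww}[q^\top x]^2\rangle$ from $\langle Sx,x\rangle$, and the other terms are at most quadratic in $q$. So $|\tilde S|\le C(1+|q|^2)$.

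Since $|G|\le c\chi s|q|$, we have $|\sigma(t)Gq^\top|\le c\mu|q|^2$. The linear part of the generator is therefore bounded by $k|P|+\sqrt k|Q|$, and Lemma 5.2 applies. ∎

For a bounded process $h$ we shall also use the equation

$$
-d\hat y=(a_0\hat y+\langle a,\hat z\rangle+h)\,dt-\langle\hat z,dB\rangle,\qquad \hat y(T)=0 .\tag{3.10}
$$

Let $\gamma>0$ solve $d\gamma=\gamma(a_0dt+\langle a,dB\rangle)$ with $\gamma(0)=1$. Lemma 5.1 gives $\|\gamma\|_{\infty,16}<\infty$. By Lemma 5.2, the energy inequality and Itô's formula,

$$
\|\hat y\|_{\infty,7}+\|\hat z\|_{2,7}\le C\|h\|_*,\qquad \hat y(0)=\mathbb E\int_0^T\gamma h\,dt .\tag{3.11}
$$

### 3.3 Shifting the Brownian motion

The next lemma is where deterministic coefficients are essential.

**Lemma 3.7.** Let $u$ be admissible and $|\theta|\le1+c\ell|q|$. Suppose that $\Theta\in\mathcal M^4$ solves (1.1) with $dB$ replaced by $dB+\theta\,dt$, $g$ by $g+r_3$, and $\phi$ by $\phi+r_4$. Then

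$$
J(\bar u)\le Y(0)+C\big(\|r_3\|_{1,9/4}+\|r_4\|_{9/4}\big),
$$

where $C$ does not depend on $u,\theta,\Theta$.

**Proof.** Let $D^\theta$ solve $dD^\theta=-D^\theta\langle\theta,dB\rangle$ with $D^\theta(0)=1$. Since $|\theta|^2\le k$, Lemma 5.1 gives $\|D^\theta(T)\|_9\le C$. The same bound holds for the truncations $\theta1_{\{|\theta|\le j\}}$.

Approximate each truncation by uniformly bounded step processes on deterministic grids. The corresponding densities converge in $L^9$. Then set each step process equal to zero after the first time $\tau$ at which its density reaches a large level. By Jensen's inequality this does not increase the $L^9$ norm of the density. A diagonal choice gives stopped step processes $\theta^i$ such that

$$
\|\theta^i-\theta\|_{2,6}\to0,\qquad \|D^{\theta^i}(T)\|_9\le C,\qquad D^{\theta^i}\text{ is bounded for each }i .
$$

Under $\mathbb P^i=D^{\theta^i}(T)\mathbb P$, the process $B^i=B+\int_0^\cdot\theta^idt$ is a Brownian motion. We check that it generates $\mathbb F$. Suppose the two filtrations agree up to a grid point $t_j$, and let $\theta_j$ be the next value of the step process. On $\{\tau>t_j\}$ and for $t_j\le t\le\tau\wedge t_{j+1}$,

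$$
D^{\theta^i}(t)=D^{\theta^i}(t_j)\exp\big(-\langle\theta_j,B^i(t)-B^i(t_j)\rangle+\tfrac12|\theta_j|^2(t-t_j)\big).
$$

So $\tau\wedge t_{j+1}$ is a stopping time for $B^i$. Hence $\theta^i$ and $B$ are adapted to $B^i$ up to $t_{j+1}$, and induction proves the assertion.

With respect to $(\mathbb P^i,B^i)$, the triple $\Theta$ solves (1.1) with defect

$$
r^i=\big(\sigma(t,\Theta,u)(\theta-\theta^i),\ 0,\ r_3-\langle Z,\theta-\theta^i\rangle,\ r_4\big).
$$

The control $u$ remains admissible because the density is bounded. Write $u,\Theta,r^i$ as nonanticipating functionals of $B^i$, and evaluate these functionals at $B$. Joint laws are preserved and the coefficients are deterministic. After changing the control on a null set, we thus obtain an admissible control $u^i$ for the original problem and a solution with defect for it. The initial value $Y(0)$ is unchanged, and the defect has the law of $r^i$ under $\mathbb P^i$. By (3.1),

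$$
J(\bar u)\le J(u^i)\le Y(0)+C_0\|r^i\|_{\mathbb P^i}.
$$

Hölder's inequality gives $\|\zeta\|_{L^2(\mathbb P^i)}\le\|D^{\theta^i}(T)\|_9^{1/2}\|\zeta\|_{9/4}$ for any random variable $\zeta$. Since $\frac14+\frac16\le\frac49$, the terms containing $\theta-\theta^i$ contribute at most

$$
C\big(\|\sigma(\cdot,\Theta,u)\|_{2,4}+\|Z\|_{2,4}\big)\|\theta-\theta^i\|_{2,6},
$$

which tends to $0$. ∎

The feedback that cancels $F$ is

$$
\vartheta(t,w)=\frac{I+ww^\top}{1+|w|^2}\int_0^1F_w(t,\lambda w)\,d\lambda .
$$

It is $C^1$ in $w$ and satisfies

$$
\begin{gathered}
\langle w,\vartheta(t,w)\rangle=F(t,w),\qquad \vartheta(t,0)=0,\qquad \vartheta_w(t,0)=\tfrac12G,\\
|\vartheta|\le c\ell|q|,\qquad |\vartheta_w|\le c\chi s|q|,\qquad |\vartheta_w|\le\frac{c|q|}{1+|w|}.
\end{gathered}\tag{3.12}
$$

Indeed, $F(t,0)=0$, $F_w(t,0)=0$, $|F_w|\le c\ell|q|$ and $|F_{ww}|\le c\chi s|q|$. The matrix factor has operator norm at most $1$ and derivative at most $c/(1+|w|)$. These facts give all statements but the last. For the last one, differentiate
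$$\vartheta=\frac{\int_0^1F_w(t,\lambda w)\,d\lambda+wF(t,w)}{1+|w|^2}.$$

We use two kinds of variation.

* **(a)** $u^\epsilon=\bar u$, $E=\emptyset$ and $\theta=\epsilon\theta_0$, where $(1+|\sigma(t)|)|\theta_0(t)|\le1$.
* **(b)** $u^\epsilon=u_0\in U$ on a progressive set $E\subset[t_0,t_0+\epsilon]\times\Omega$, $u^\epsilon=\bar u$ elsewhere, and $\theta=\vartheta(t,w)$. On $E$, the process $q$ and the values of $\hat b,\hat\sigma,\hat g$ at $(t,0,u_0)$ are bounded by $C$.

Suppose we are given processes with

$$
d\eta=-f\,dt+\langle\nu,dB\rangle,\qquad \|\eta\|_{\infty,7}+\|\nu\|_{2,7}\le C\epsilon .\tag{3.13}
$$

With $w=q^\top\xi+\nu$ and $V=(\xi,\eta,w)$, consider

$$
d\xi=\big[\hat b(t,V,u^\epsilon)+(\sigma(t)+\hat\sigma(t,V,u^\epsilon))\theta\big]dt+\hat\sigma(t,V,u^\epsilon)\,dB,\qquad \xi(0)=0 .\tag{3.14}
$$

**Lemma 3.8.** Equation (3.14) has a unique solution. It satisfies $\|\xi\|_{\infty,6}\le C\epsilon$ in case (a) and $\|\xi\|_{\infty,6}\le C\sqrt\epsilon$ in case (b). Moreover,

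$$
0\le\eta(0)+C\big(\|r_3\|_{1,9/4}+\|r_4\|_{9/4}\big),\tag{3.15}
$$

where, with $e=\bar Z-\sigma(t)^\top p$,

$$
\begin{aligned}
r_3&=f-\hat H(t,V,u^\epsilon)+\langle\Gamma^\top DH(t),\xi\rangle+\langle e+w,\theta\rangle,\\
r_4&=\eta(T)-\big[\phi(\bar X(T)+\xi(T))-\phi(\bar X(T))-\langle p(T),\xi(T)\rangle\big].
\end{aligned}
$$

**Proof.** We have $|\hat\sigma|\le c(|\xi|+|\eta|)+c\ell|w|+C1_E$. Together with (3.12), this bounds the $\xi$-derivative of the drift by $C(1+|q|^2)(1+|\xi|+|\eta|)$, and that of the diffusion by $C(1+|q|)$. The coefficients are thus locally Lipschitz, with constants that are pathwise integrable for the drift and square integrable for the diffusion. So there is a unique local solution.

In case (b), (3.12) also gives $|\sigma(t)\vartheta|\le c\mu|q||w|$. In both cases, therefore,

$$
\begin{aligned}
|\text{drift}|&\le k|\xi|+C(1+|q|)(|\eta|+|\nu|)+C1_E+C\epsilon,\\
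|\text{diffusion}|&\le\sqrt k\,|\xi|+C(|\eta|+|\nu|+1_E).
\end{aligned}
$$

Lemma 5.1 and Hölder's inequality exclude explosion and give the estimates for $\xi$.

Now set

$$
X=\bar X+\xi,\qquad Y=\bar Y+\langle p,\xi\rangle+\eta,\qquad Z=\bar Z+\Delta(t,V,u^\epsilon).
$$

This triple belongs to $\mathcal M^4$, and $X$ solves the shifted forward equation. Write $\sigma^\epsilon=\sigma(t)+\hat\sigma$. By Itô's formula, the martingale integrand of $Y$ is $\bar Z+w+\hat\sigma^\top p$, which equals $Z$ by (3.6). In particular $Z-(\sigma^\epsilon)^\top p=e+w$. The drift of $Y$ is

$$
-g(t)-\langle\Gamma^\top DH(t),\xi\rangle+\langle p,\hat b+\sigma^\epsilon\theta\rangle+\langle q,\hat\sigma\rangle-f
=-g(t,X,Y,Z,u^\epsilon)-r_3+\langle Z,\theta\rangle .
$$

Also $Y(T)=\phi(X(T))+r_4$ and $Y(0)=J(\bar u)+\eta(0)$. Lemma 3.7 gives (3.15). ∎

In both cases $V\to0$ in measure as $\epsilon\to0$. Below, $\rho$ denotes nonnegative processes that are bounded uniformly in $\epsilon$ and tend to $0$ in measure. Examples are $1_E$, $1\wedge|V|$, and $\sup_{|V'|\le|V|}|\varphi(t,V')-\varphi(t,0)|$ for a bounded random field $\varphi$ continuous in $V'$. Dominated convergence gives

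$$
\|\rho\,(1+|q|^2)\|_{1,\beta}+\|\rho\,(1+|q|)\|_{2,\beta}\to0\qquad\text{for all }\beta<\infty .\tag{3.16}
$$

### 3.4 First-order expansion

**Lemma 3.9.** $\bar Z=\sigma(t)^\top p$ a.e.

**Proof.** Use variation (a) with $\theta_0=e/(1+|e|+|\sigma(t)|)^2$. Let $(\eta,\nu)$ solve (3.10) with $h=-\epsilon\langle e,\theta_0\rangle$. Then (3.13) holds by (3.11). By (3.7),

$$
r_3=-\big[\hat H(t,V,\bar u)-D\hat H\,V\big]+\epsilon\langle w,\theta_0\rangle .
$$

Hence $|r_3|\le\rho(1+|q|)|V|+\epsilon|w|$. Also $|r_4|\le C|\xi(T)|^2$. Since $\|V\|_{2,4}\le C\epsilon$, both remainders in (3.15) are $o(\epsilon)$. By (3.11),

$$
0\le-\epsilon\,\mathbb E\int_0^T\gamma\langle e,\theta_0\rangle\,dt+o(\epsilon).
$$

As $\gamma>0$, this forces $e=0$. ∎

We turn to the spike variation. For $u\in U$ put $\delta\sigma(t,u)=\hat\sigma(t,0,u)$ and

$$
\mathcal H(t,u)=H\big(t,\bar X,\bar Y,\bar Z+\Delta(t,0,u),u\big)+\tfrac12\operatorname{tr}\big(\delta\sigma(t,u)^\top P(t)\,\delta\sigma(t,u)\big).\tag{3.17}
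$$

Fix $u_0\in U$, an integer $m$ and $t_0<T$. Write $\delta\sigma=\delta\sigma(t,u_0)$ and $\delta\mathcal H=\mathcal H(t,u_0)-\mathcal H(t,\bar u(t))$. Set

$$
O=\big\{\delta\mathcal H<0,\ \ |q|+|Q|+(|\hat b|+|\hat\sigma|+|\hat g|)(t,0,u_0)\le m\big\}.
$$

We use variation (b) with $E=O\cap([t_0,t_0+\epsilon]\times\Omega)$. The first-order variational equation is

$$
dX_1=\big(A_0+\tfrac12\sigma(t)Gq^\top\big)X_1\,dt+\sum_j(A_jX_1+\delta\sigma^j1_E)\,dB_j,\qquad X_1(0)=0 .
$$

Lemma 5.1 gives $\|X_1\|_{\infty,16}\le C\sqrt\epsilon$. Let $(\hat y,\hat z)$ solve (3.10) with $h=\delta\mathcal H\,1_E$, and take

$$
\eta=\tfrac12\langle PX_1,X_1\rangle+\hat y .
$$

By Itô's formula and (3.9), $d\eta=-f\,dt+\langle\nu,dB\rangle$ with

$$
\begin{aligned}
\nu_j&=\tfrac12\langle(Q_j+A_j^\top P+PA_j)X_1,X_1\rangle+\langle P\delta\sigma^j,X_1\rangle1_E+\hat z_j,\\
f&=a_0\eta+\langle a,\nu\rangle+\tfrac12\langle\tilde SX_1,X_1\rangle
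+\Big[\hat H(t,0,u_0)-\sum_j\langle\delta\sigma^j,(PA_j+Q_j+a_jP)X_1\rangle\Big]1_E .
\end{aligned}\tag{3.18}
$$

The estimate in (3.13) follows from (3.11), the bound on $X_1$, and the fact that $\|q\|_{2,\beta}$ and $\|Q\|_{2,\beta}$ are finite for all $\beta$. Let $\xi$ be the solution of (3.14).

**Lemma 3.10.** $\|\xi-X_1\|_{\infty,5}=o(\sqrt\epsilon)$.

**Proof.** The difference solves the homogeneous equation of $X_1$ with additional drift and diffusion terms

$$
h_0=\hat b-A_0\xi+\sigma(t)\big(\vartheta-\tfrac12Gq^\top\xi\big)+\hat\sigma\vartheta,\qquad 
h_1^j=\hat\sigma^j-A_j\xi-\delta\sigma^j1_E .
$$

Off $E$ we expand $\hat b$ and $\hat\sigma$ to first order and use (3.7). On $E$ we use $|\hat b|\le C(1+|V|)$ and $|\hat\sigma-\delta\sigma|\le C|V|$. By (3.12),

$$
|\sigma(t)(\vartheta-\tfrac12Gw)|\le\rho|q||w|,\qquad |\sigma(t)G\nu|\le C|q||\nu|,\qquad |\vartheta|\le\rho|q| .
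$$

It follows that

$$
\begin{aligned}
|h_0|&\le\rho(1+|q|^2)|\xi|+C(1+|q|)(|\eta|+|\nu|)+C1_E,\\
|h_1|&\le\rho(1+|q|)|\xi|+C(|\eta|+|\nu|).
\end{aligned}
$$

By Hölder's inequality, (3.13), (3.16) and Lemma 3.8, $\|h_0\|_{1,5}+\|h_1\|_{2,5}=o(\sqrt\epsilon)$. Now apply Lemma 5.1. ∎

### 3.5 Second-order expansion

**Lemma 3.11.** For the spike variation above, $\|r_3\|_{1,9/4}+\|r_4\|_{9/4}=o(\epsilon)$.

**Proof.** By Lemma 3.9 and (3.12), $\langle e+w,\theta\rangle=F(t,w)$. Write $V=(v,w)$ with $v=(x,\eta)$, and define

$$
\Phi(t,V)=\hat H(t,V,\bar u)-D\hat H\,V-F(t,w),\qquad |V|_q=(1+|q|)|v|+|w| .
$$

We claim that

$$
|D^2\Phi(t,0)[V,V']|\le C|V|_q|V'|_q,\qquad 
\big|\Phi(t,V)-\tfrac12D^2\Phi(t,0)[V]^2\big|\le\rho\,|V|_q^2 .\tag{3.19}
$$

The first bound holds for all vectors, and the second is along the process $V$. On $\{|q|\le R\}$ both follow from Taylor's formula. The same is true everywhere for the part $\hat g+\langle p,\hat b\rangle$ of $\hat H$. On $\{|q|>R\}$, the remaining part of $\Phi$ is

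$$
\big\langle q,\ \hat\sigma(t,(v,w),\bar u)-\hat\sigma(t,(0,w),\bar u)-\hat\sigma_vv\big\rangle
=\int_0^1\big\langle q,\ [\hat\sigma_v(t,(\lambda v,w),\bar u)-\hat\sigma_v]\,v\big\rangle\,d\lambda .
$$

This differs from $\langle q,\frac12\hat\sigma_{vv}[v,v]+\hat\sigma_{vw}[v,w]\rangle$ by at most $\rho|q||v||V|$. No term of size $|q||w|^2$ remains, and (3.19) follows.

Put $V_1=(X_1,0,q^\top X_1)$, so that $D^2\Phi(t,0)[V_1]^2=\langle\tilde SX_1,X_1\rangle$. Off $E$, (3.7) and (3.18) give

$$
r_3=\tfrac12D^2\Phi(t,0)[V_1]^2-\Phi(t,V).
$$

By (3.19),

$$
|r_3|\le C|V-V_1|_q(|V|_q+|V_1|_q)+\rho(1+|q|^2)|\xi|^2+C\big((1+|q|^2)|\eta|^2+|\nu|^2\big).
$$

In the norm $\|\cdot\|_{2,9/2}$, the processes $|V|_q$ and $|V_1|_q$ are $O(\sqrt\epsilon)$, and $|V-V_1|_q$ is $o(\sqrt\epsilon)$ by Lemma 3.10. So the first term is $o(\epsilon)$ in $\|\cdot\|_{1,9/4}$. The norm of the second is at most $\|\xi\|_{\infty,6}^2\|\rho(1+|q|^2)\|_{1,9}=o(\epsilon)$. That of the third is $O(\epsilon^2)$.

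On $E$, both $q$ and $Q$ are bounded. The term $\hat H(t,0,u_0)$ in $f$ cancels $\hat H(t,V,u_0)$ up to $C|V|$. Thus

$$
|r_3|\le C(|\xi|+|\eta|+|\nu|+|X_1|+|X_1|^2)\quad\text{on }E,
$$

and $\|r_31_E\|_{1,9/4}=O(\epsilon^{3/2})$.

Finally, $\eta(T)=\frac12\langle\phi_{xx}(\bar X(T))X_1(T),X_1(T)\rangle$. Taylor's formula gives

$$
|r_4|\le C|\xi(T)-X_1(T)|\,(|\xi(T)|+|X_1(T)|)+\rho_T|\xi(T)|^2,
$$

where $\rho_T$ is bounded and tends to $0$ in probability. This is $o(\epsilon)$ in $L^{9/4}$. ∎

### 3.6 Maximum principle

**Theorem 3.12.** Let $\bar u$ be optimal, and suppose that Assumptions 3.1–3.4 hold for some $R\ge0$. Let $(P,Q)$ be the solution of (3.9) given by Lemma 3.6, and let $\mathcal H$ be defined by (3.17). Then, for a.e. $(t,\omega)$, we have $\bar Z(t)=\sigma(t)^\top p(t)$ and

$$
\mathcal H(t,u)\ge\mathcal H(t,\bar u(t))\qquad\text{for all }u\in U.\tag{3.20}
$$

**Proof.** The identity is Lemma 3.9. By (3.15), Lemma 3.11 and (3.11),

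$$
0\le\hat y(0)+o(\epsilon)=\int_{t_0}^{t_0+\epsilon}\mathbb E[\gamma\,\delta\mathcal H\,1_O]\,dt+o(\epsilon).
$$

Hence $\mathbb E[\gamma\,\delta\mathcal H\,1_O]\ge0$ at every Lebesgue point $t_0$. Since $\gamma>0$ and $\delta\mathcal H<0$ on $O$, the set $O$ is null. Let $m\to\infty$, and let $u_0$ run through a countable dense subset of $U$. Continuity of $\mathcal H$ in $u$ gives (3.20). ∎

**Remark 3.13.** If $q$ is bounded, take $R\ge\operatorname{ess\,sup}|q|$. Then $\mu=[\,|q|^2]=0$ and $G=0$. So Assumption 3.4 holds automatically, and (3.20) is the inequality of [6, Theorem 3.12]. More generally, no smallness is needed when $\mu<\infty$ and $[\,|q|^2]=0$. The latter holds, for instance, if $|q|$ is dominated by a deterministic function in $L^2(0,T)$.

Assumption 3.2 is stated for the nonlinear state equation. It replaces the hypotheses of [6] on linearizations along spike variations, and we do not claim that it follows from them. Nor do we cover the affine case of [6, Theorem 4.9] when $\ell^2[\,|q|^2]$ is large.

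## 4 The case when $\sigma$ depends weakly on $z$

We now remove all hypotheses on the adjoint processes.

**Theorem 4.1.** Suppose that Assumptions 3.1 and 3.2 hold. There is $\kappa_1=\kappa_1(n,d,L,C_0)>0$ with the following property. If, for all values of the arguments,

$$
|\sigma_z|\le\kappa_1,\qquad |\sigma(t,x,y,z,u)|\,|\sigma_{zz}(t,x,y,z',u)|\le\kappa_1,\tag{4.1}
$$

then Assumptions 3.3 and 3.4 hold along every optimal control and for every $R\ge0$. Consequently (3.6) and (3.9) are uniquely solvable, $P$ is bounded, and the maximum principle (3.20) holds.

**Proof.** Put $M=2\max(2C_0,L,1)$, and require

$$
\kappa_1M\le\tfrac12,\qquad 2M^2(\kappa_1^2+\kappa_1)\le\kappa(n,d,L,C_0,M).
$$

For $|p|\le M$, the matrix $N$ exists and has operator norm at most $2$. The generator of (3.3) is $\Psi=H_x+H_yp+K^\top H_z$. The coefficient of $q$ in $H_z$ is bounded by $\ell$, so for $|p|\le M$

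$$
|\Psi|+|\Psi_p|\le c(1+|q|+\ell|q|^2),\qquad |\Psi_q|\le c(1+\ell|q|).
$$

Consider (3.3) on an interval $I$ of length at most $h\le1$, with terminal value bounded by $M/2$. Use the norm $|\!|\!|\cdot|\!|\!|_I$ of the appendix, and let $(p,q),(p',q')$ lie in the ball of radius $M$. Then

$$
\begin{aligned}
\|\Psi(p,q)\|_I&\le c(\sqrt h+\ell),\\
\|\Psi(p,q)-\Psi(p',q')\|_I&\le c(\sqrt h+\ell)\,|\!|\!|(p-p',q-q')|\!|\!|_I .
\end{aligned}
$$

By (5.2), the Picard map is a contraction of this ball when $h$ and $\kappa_1$ are small. The required smallness depends only on $n,d,L,M$.

Start at $T$, where $|p(T)|\le L\le M/2$, and proceed backward in steps of length $h$. Suppose the solution has been constructed on $[t_0,T]$. There $|p|\le M$, $[\,|q|^2]\le2M^2$ and $\mu\le\kappa_1$. So Assumptions 3.3 and 3.4 hold on $[t_0,T]$, and Lemma 3.5 gives

$$
|\alpha^\top p|\le C_0|\alpha|+C_0\ell|\alpha^\top p|\qquad\text{for all }\alpha .
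$$

As $C_0\ell\le\frac12$, we get $|p|\le2C_0\le M/2$ a.e. on $[t_0,T]$. By continuity this bound also holds at $t_0$, so the next step can be taken. After finitely many steps we reach $t_0=0$, and Theorem 3.12 applies. ∎

For weakly coupled systems, Assumption 3.2 can be dropped as well.

**Corollary 4.2.** Suppose that Assumption 3.1 holds. There is $\delta=\delta(n,d,T,L)>0$ with the following property. If $|b_y|,|b_z|,|\sigma_y|,|\sigma_z|$ and the product in (4.1) are at most $\delta$, then the conclusions of Theorem 4.1 hold at every optimal control.

**Proof.** We use [5, Theorem 2.2], which concerns FBSDEs with random Lipschitz coefficients. Given $\beta>1$, suppose the Lipschitz constants of $b$ and $\sigma$ in $(y,z)$ are below a threshold determined by $\beta$, $T$, the dimensions and the other Lipschitz constants. The theorem states that there is then a unique solution in $\mathcal M^\beta$. Its norm is at most a constant times the norm of the initial value and the free terms.

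Fix $\delta_0$ below the thresholds for $\beta=2$ and $\beta=4$. The case $\beta=4$ gives existence. The case $\beta=2$, applied to the equation for $\Theta-\Theta'$, gives (3.1) with $C_0$ depending only on $n,d,T,L,\delta_0$. Take $\delta=\delta_0\wedge\kappa_1$. ∎

The following examples satisfy Corollary 4.2 for small $\lambda\in(0,\frac12]$. In both,

$$
n=d=1,\quad T=2,\quad x_0=0,\quad U=[-1,1],\quad b=\phi=0,\quad g=ux\,1_{\{t>1\}} .
$$

**Example 4.3.** Let $\sigma=(1-\lambda+\lambda\cos(z-u))1_{\{t\le1\}}$, so that $0\le\sigma\le1$. Put $W(t,x)=-\mathbb E|x+B(1)-B(t)|$ for $t<1$. Then $W_t+\frac12W_{xx}=0$, $|W_x|\le1$, and

$$
W_{xx}=-2(2\pi(1-t))^{-1/2}e^{-x^2/(2(1-t))}<0 .
$$

For every control, Itô's formula gives

$$
J(u)\ge-\mathbb E|X(1)|=W(0,0)+\tfrac12\mathbb E\int_0^1(\sigma^2-1)W_{xx}(t,X(t))\,dt\ge W(0,0).
$$

Equality requires $\sigma=1$ on $[0,1)$ and $u=-\operatorname{sgn}X(1)$ on $(1,2]$. So the unique optimal control is $\bar u=\bar Z=W_x(t,B(t))$ on $[0,1)$ and $\bar u=-\operatorname{sgn}B(1)$ on $(1,2]$.

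On $[0,1)$ we have $\sigma(t)=1$, $\sigma_z(t)=0$ and $\sigma_{zz}(t)=-\lambda$. Hence

$$
p=W_x(t,B(t)),\qquad q=W_{xx}(t,B(t)),\qquad A_0=A_1=a_0=a=0,\qquad S=\lambda|q|^3 .
$$

On $[1,2]$ the second-order adjoint process vanishes. On $[0,1]$ the equation of [5, 6] reads

$$
-dP=\lambda|q|^3dt-Q\,dB,\qquad P(1)=0 .
$$

A Gaussian integral gives

$$
\mathbb E|q(t)|^3=\frac{8}{(2\pi)^{3/2}(1-t)\sqrt{1+2t}},
$$

which is not integrable on $(0,1)$. Thus that equation has no solution for which $\int Q\,dB$ is a martingale.

In contrast, with $R=0$ we have $G=-\lambda q$, and the generator of (3.9) is

$$
-\lambda q^3-\lambda q^2(P-q)=-\lambda q^2P .
$$

Its bounded solution is $P=0$. On $[0,1)$, (3.20) becomes $q\,\delta\sigma(t,u)\ge0$, and the inequality is strict for every $u\ne\bar u(t)$.

**Example 4.4.** Let $\sigma=\lambda(1-\cos z)1_{\{t\le1\}}$. The state is identically zero, so every control is optimal. Put

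$$
\varphi(t)=\frac{1}{\sqrt{1-t}\,\log\frac e{1-t}},\qquad I(t)=\int_0^t\varphi\,dB,
$$

and note that $\int_0^1\varphi^2dt=1$. Choose $\bar u=\sin I(1)$ on $(1,2]$. On $[0,1)$ we get $p(t)=\mathbb E_t\sin I(1)$ and

$$
q(t)=\varphi(t)\cos I(t)\,\exp\Big(-\tfrac12\int_t^1\varphi^2ds\Big).
$$

Since $\cos I(1)\ne0$ a.s., $\int_0^1|q|^rdt=\infty$ a.s. for every $r>2$. In particular, $S=\lambda q^3$ is not even pathwise integrable. So the hypotheses of Theorem 4.1 give no integrability of $q$ in time beyond the square.

## 5 Appendix

### 5.1 $L^\beta$-estimate for SDEs

The constant $\kappa_0>0$ in the two lemmas below depends at most on the dimensions.

**Lemma 5.1.** Let $k\ge0$, $[k]\le\kappa_0$ and $2\le\beta\le16$. Suppose that $d\xi=f_0\,dt+f_1\,dB$ on $[t_0,T]$, with

$$
|f_0|\le k|\xi|+|h_0|,\qquad |f_1|\le\sqrt k\,|\xi|+|h_1| .
$$

Then

$$
\|\xi\|_{\infty,\beta}\le C\big(\|\xi(t_0)\|_\beta+\|h_0\|_{1,\beta}+\|h_1\|_{2,\beta}\big),
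$$

where $C$ depends only on $k$, $T$ and the dimensions.

**Proof.** By [2, Lemmas 1.4 and 1.6], on any interval $I$,

$$
\|k\xi1_I\|_{1,\beta}\le c_\beta\|k\|_I\|\xi1_I\|_{\infty,\beta},\qquad 
\|\sqrt k\,\xi1_I\|_{2,\beta}\le c_\beta\|k\|_I^{1/2}\|\xi1_I\|_{\infty,\beta},\tag{5.1}
$$

with $c_\beta$ bounded for $2\le\beta\le16$. Divide $[t_0,T]$ into finitely many intervals on which $\|k\|_I\le2\kappa_0$, and stop $\xi$ when $|\xi|$ reaches a large level. On each interval use the Burkholder–Davis–Gundy inequality and (5.1). For small $\kappa_0$, the terms containing $k$ are absorbed by the left side. Iterate over the intervals and remove the stopping by Fatou's lemma. ∎

### 5.2 BSDEs with non-Lipschitz coefficients

For an interval $I=[t_1,t_2]$ put

$$
|\!|\!|(y,z)|\!|\!|_I=\max\Big(\big\|\sup_I|y|\big\|_\infty,\ \||z|^2\|_I^{1/2}\Big).
$$

The solution of $-dy=f\,dt-z\,dB$ on $I$ with $y(t_2)=\zeta$ satisfies

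$$
|\!|\!|(y,z)|\!|\!|_I\le\|\zeta\|_\infty+2\|f\|_I .\tag{5.2}
$$

Indeed, $y(t)$ is the conditional mean of $\zeta+\int_t^{t_2}f\,ds$, and $\mathbb E_t\int_t^{t_2}|z|^2ds$ is its conditional variance. The energy inequality with $j=2$ then gives (5.2).

**Lemma 5.2.** Let $\mathcal L_t$ be a progressively measurable linear map with $|\mathcal L_t(y,z)|\le k|y|+\sqrt k|z|$, where $[k]\le\kappa_0$. If $\|\zeta\|_\infty+\|f\|_*<\infty$, then

$$
-dy=(\mathcal L_t(y,z)+f)\,dt-z\,dB,\qquad y(T)=\zeta,
$$

has a unique solution with finite norm $|\!|\!|(y,z)|\!|\!|_{[0,T]}$. This norm is at most $C(\|\zeta\|_\infty+\|f\|_*)$, where $C$ depends only on $k$ and $T$.

**Proof.** The Cauchy–Schwarz inequality gives

$$
\|\mathcal L(y,z)\|_I\le\big(\|k\|_I+\|k\|_I^{1/2}\big)|\!|\!|(y,z)|\!|\!|_I .
$$

By (5.2), for small $\kappa_0$ the Picard map is a contraction on each interval with $\|k\|_I\le2\kappa_0$. Paste finitely many such intervals. ∎

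## References

[1] J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. Z. Wahrsch. Verw. Gebiete 56 (1981), 469–505.

[2] F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations. Probab. Theory Related Fields 146 (2010), 291–336. arXiv:0801.3505.

[3] M. Hu, Stochastic global maximum principle for optimization with recursive utilities. Probab. Uncertain. Quant. Risk 2 (2017), no. 1.

[4] M. Hu, S. Ji and R. Xu, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic generators. arXiv:2010.10680.

[5] M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems. SIAM J. Control Optim. 56 (2018), 4309–4335. arXiv:1803.02109.

[6] M. Hu, S. Ji and X. Xue, A note on the global stochastic maximum principle for fully coupled forward-backward stochastic systems. arXiv:1812.10469.

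[7] M. Hu, S. Ji and X. Xue, Stochastic maximum principle, dynamic programming principle, and their relationship for fully coupled forward-backward stochastic controlled systems. ESAIM Control Optim. Calc. Var. 26 (2020), no. 81.

[8] Y. Hu, F. Li and J. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition. arXiv:2609.21451.

[9] N. Kazamaki, Continuous Exponential Martingales and BMO. Lecture Notes in Math. 1579, Springer, 1994.

[10] N. V. Krylov, Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes. Electron. J. Probab. 9 (2004), 615–633.

[11] J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs—a unified approach. Ann. Appl. Probab. 25 (2015), 2168–2214.

[12] S. Peng, A general stochastic maximum principle for optimal control problems. SIAM J. Control Optim. 28 (1990), 966–979.

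[13] S. Peng, Backward stochastic differential equations and applications to optimal control. Appl. Math. Optim. 27 (1993), 125–144.

[14] S. Peng, Open problems on backward stochastic differential equations. In: Control of Distributed Parameter and Stochastic Systems, Springer, 1999, 265–273.

[15] R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth. Stochastic Process. Appl. 118 (2008), 503–515.

[16] Z. Wu, A general maximum principle for optimal control of forward-backward stochastic systems. Automatica 49 (2013), 1473–1480.

[17] J. Yong, Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions. SIAM J. Control Optim. 48 (2010), 4119–4156.
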